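# Private Learning with Heavy-tailed Data in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model for private learning with heavy-tailed data assumes that each coordinate of the gradient has bounded $(1+v)$-th moment for some $v\in(0,1]$. We ask what happens when this holds in an orthonormal basis that the learner does not know. Write $L=\log(\epsilon/\delta)$. For all $n$, all $\epsilon\le1$ and $\log(ed)\le L\le d$, we show that the minimax error of $(\epsilon,\delta)$-differentially private mean estimation is, up to constants depending only on $v$,
$$\sqrt d\,\min\Big\{1,\frac{k}{n\epsilon}\Big\}^{\frac v{1+v}},\qquad k=\max\Big\{d^{\frac1{1+v}},\ d^{\frac{1+v}{1+3v}}L^{\frac{2v}{1+3v}}\Big\}.$$
With a known basis, $k\approx\sqrt{dL}$ suffices. Thus for $v<1$, not knowing the basis costs a power of $d$, however large $n$ is. Moreover, the rate does not depend on $\delta$ until $L$ reaches a power of $d$. For $v<1$ this rate cannot be attained through concentrated differential privacy, which rules out the Gaussian mechanism and its compositions. We attain it with a new mechanism that adds *less* noise in the directions of the data. The same rate governs private optimization of smooth and strongly convex losses. Our algorithms take exponential time.

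## 1 Introduction

Stochastic Convex Optimization (SCO) under Differential Privacy (DP) [Dwork *et al.*, 2006] is well understood for Lipschitz losses. To handle heavy-tailed data, a line of work replaces the Lipschitz condition by a moment bound on each coordinate of the gradient [Wang *et al.*, 2020; Kamath *et al.*, 2022]. [Tao *et al.*, 2022] lowered the order of this moment to $1+v$ with $v\in(0,1]$, which allows infinite variance. Their algorithms truncate each coordinate and add noise.

This assumption says two things: there is a basis in which the tails are controlled, and the learner knows it. The second part fails when heavy-tailed latent factors are observed through an unknown orthogonal transformation. For $v=1$ this is harmless, since the second moments of the coordinates have the same sum in every basis. For $v<1$ there is no such identity. Learning the basis first is problematic, since a basis vector may be revealed by a few extreme records, which privacy must hide. This leads to our question.

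*What is the cost of privacy when the coordinates with bounded $(1+v)$-th moments are unknown? Can enough data make up for not knowing them?*

We determine the minimax rate. Our contributions are the following.

- First, we give a general way to build approximately private algorithms. Suppose the output densities of a procedure, over all ways of deleting up to $T$ records, share mass at least $e^{-T}$. We show that this exponentially small overlap suffices to obtain $(O(1),e^{-T})$-DP.
- We then apply it to mean estimation in unknown coordinates and prove a matching lower bound, with no logarithmic gap. The usual factor $\sqrt{d\log(1/\delta)}$ becomes $d^{1/(1+v)}$ as long as $L\le d^{\frac{1-v}{2+2v}}$, and then grows like $L^{\frac{2v}{1+3v}}$. We also prove that algorithms satisfying zero-concentrated DP (zCDP) cannot attain this rate. See Table 1.
- Finally, we obtain upper and lower bounds for smooth and strongly convex DP-SCO that match in $n,d,\epsilon,\delta$ for large $n$. For general convex losses we prove only the lower bound.

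| Basis | Privacy | $k$ | Example |
|---|---|---|---|
| known | $(\epsilon,\delta)$-DP | $\widetilde O(\sqrt{dL})$ [Tao *et al.*, 2022] | $d^{7/12}$ |
| unknown | $(\epsilon,\delta)$-DP | $\Theta\big(d^{\frac1{1+v}}+d^{\frac{1+v}{1+3v}}L^{\frac{2v}{1+3v}}\big)$ (Theorems 2, 3) | $d^{2/3}$ |
| unknown | $(\epsilon,\delta)$-DP via zCDP | $\Omega(d^{\frac1{1+v}}\sqrt L)$ (Theorem 4) | $d^{3/4}$ |
| either | $\epsilon$-DP | $\Omega(d)$ [Tao *et al.*, 2022] | $d$ |

Table 1: The factor $k$ in the error $\sqrt d\,(k/(n\epsilon))^{v/(1+v)}$, for constant $\epsilon$ and large $n$. The example is $v=1/2$, $L=d^{1/6}$.

Complete proofs follow the references.

## 2 Related Work

Private heavy-tailed mean estimation has been studied under moment bounds on the norm [Barber and Duchi, 2014] and in all directions [Kamath *et al.*, 2020]. For DP-SCO with norm moments of order at least two, near-optimal rates are known under zCDP [Asi *et al.*, 2024] and pure DP [Lowy, 2026]. Without privacy, [Cherapanamjeri *et al.*, 2022] and [Liu, 2025] treat infinite variance. These conditions are rotation invariant, so our question does not arise for them. Our estimate of the truncation bias combines a norm moment with a one-dimensional moment, as in [Liu, 2025].

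The closest lower bound is that of [Gaucher *et al.*, 2026], who show that an unknown covariance makes private Gaussian mean estimation harder. Remark 3 compares the results.

For worst-case averages, [Steinke and Ullman, 2016] showed that the factor $\sqrt{d\log(1/\delta)}$ is necessary. Methods that exploit the stability of the actual dataset include propose-test-release [Dwork and Lei, 2009] and its deletion-based versions [Kohli and Laskowski, 2023; Ghazi *et al.*, 2023]. Remarks 1 and 2 explain what we take from this literature.

## 3 Preliminaries

**Definition 1 (DP and zCDP [Dwork *et al.*, 2006; Bun and Steinke, 2016]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(X)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(X')\in O)+\delta$ for all events $O$ and all datasets $X,X'$ differing in one entry. It is $\rho$-zCDP if, for all such datasets and all $a>1$, the Rényi divergence of order $a$ between $\mathcal A(X)$ and $\mathcal A(X')$ is at most $\rho a$.

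**Lemma 1 (Group Privacy).** Let $X,X'$ differ in $j$ entries. If $\mathcal A$ is $(\epsilon,\delta)$-DP, iterating the definition gives
$$\mathbb P(\mathcal A(X)\in O)\le e^{j\epsilon}\,\mathbb P(\mathcal A(X')\in O)+(e^{j\epsilon}-1)\delta/\epsilon .$$
If $\mathcal A$ is $\rho$-zCDP, then $\mathrm{KL}(\mathcal A(X)\,\|\,\mathcal A(X'))\le\rho j^2$ [Bun and Steinke, 2016].

**Lemma 2 (Subsampling [Balle *et al.*, 2018]).** Running an $(\epsilon_0,\delta_0)$-DP algorithm on $m$ out of $n$ records, sampled without replacement, is $\big(\log(1+\frac mn(e^{\epsilon_0}-1)),\frac mn\delta_0\big)$-DP.

Let $p=1+v$ and $q=(1+v)/v$, so that $1/p+1/q=1$. The norm $\|\cdot\|$ is Euclidean.

**Definition 2 (Unknown Coordinates).** For an orthogonal matrix $U$ with columns $U_1,\dots,U_d$, let $\mathcal P_U$ be the set of distributions on $\mathbb R^d$ with $\mathbb E|\langle x,U_j\rangle|^{1+v}\le u$ for all $j\in[d]$. Let $\mathcal P=\bigcup_U\mathcal P_U$.

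The model of [Tao *et al.*, 2022] is $\mathcal P_I$. As there, $u$ and $v$ are known. We assume throughout that $d\ge2$, $0<\epsilon\le1$ and $L=\log(\epsilon/\delta)\in[\log(ed),d]$. Define
$$k(d,L)=\max\big\{d^{1/p},\ d^{\frac q{q+2}}L^{\frac2{q+2}}\big\},\qquad \mathcal E=u^{1/p}\sqrt d\,\min\Big\{1,\frac{k(d,L)}{n\epsilon}\Big\}^{1/q}.$$
Constants in $O(\cdot)$ depend only on $v$, and those in $\Omega(\cdot)$ are absolute.

## 4 A Private Mechanism Based on Overlapping Densities

We begin with a tool that does not involve heavy tails. Suppose each finite multiset $S$ of records is assigned a probability density $g_S$ on $\mathbb R^d$. For an integer $t\ge0$, let
$$h_t(S,y)=\min\{g_{S\setminus A}(y):A\subseteq S,\ |A|\le t\}.$$

**Definition 3 (Overlap).** Let $T\ge1$ be an integer. A nonempty family $\mathcal G$ of multisets is *$T$-overlapping* if it is closed under deleting records and $\int h_T(S,y)\,dy\ge e^{-T}$ for every $S\in\mathcal G$.

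For a dataset $X$, let $X_J$ be the multiset of records with indices in $J$. Let $r(X)$ be the least number of deletions that bring $X$ into $\mathcal G$.

**Algorithm 1** Overlap Mechanism

> **Input:** Dataset $X$ of size $m$, densities $g_S$, a $T$-overlapping family $\mathcal G$.
> 1. Let $H(S,y)=\sum_{t=0}^Te^{2t}h_t(S,y)$.
> 2. Sample $J\subseteq[m]$ and $y\in\mathbb R^d$ with joint density proportional to $\mathbf 1_{X_J\in\mathcal G}\,H(X_J,y)$.
> 3. **return** $y$.

**Theorem 1.** Algorithm 1 is $(\log 90,e^{-T})$-DP. Moreover, for every $X$, the joint density of $(J,y)$ is at most
$$e^{r(X)+T+1}\cdot2^{-m}g_{X_J}(y).$$

The second statement compares the mechanism with a non-private one that draws from $g$ on a uniformly random subset of the data.

**Remark 1.** The idea of running a procedure on a subset that is stable under about $\log(1/\delta)$ deletions comes from [Kohli and Laskowski, 2023; Ghazi *et al.*, 2023]. Minima over nearby subsets also appear in privacy wrappers for real-valued functions [Linder *et al.*, 2025]. There are two differences from [Ghazi *et al.*, 2023]. First, they need the outputs after deleting $T$ records to be indistinguishable with constant privacy loss. For unit-variance Gaussians this allows a shift of order $1/\sqrt T$, whereas two Gaussians overlap in mass $e^{-T}$ at a shift of order $\sqrt T$. Second, our mechanism never aborts, and it remains useful when $r(X)\gg T$. We need both properties.

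## 5 Private Mean Estimation in Unknown Coordinates

We now choose the densities and the family. For a multiset $S$ of vectors, let
$$\sigma(S)=\sum_{\xi\in S}\xi,\qquad \Sigma_S=\sum_{\xi\in S}\xi\xi^\top,\qquad R_S=(I+\Sigma_S)^{-1},\qquad F_S=I-R_S .$$
Then $0\preceq F_S\preceq I$ and $F_S\preceq\Sigma_S$, and $F_S$ increases with $S$. With $c=1/12$, let
$$g_S=\text{the density of }\ \mathcal N\big(c\,\sigma(S),\,(I+cF_S)^{-1}\big).\tag{1}$$

Put $T=\lceil L\rceil$, $k=k(d,T)$ and $\Lambda=\log(ed)$. Note that $\Lambda\le T\le k\le d$ and $k\le2k(d,L)$. Let $\mathcal G$ consist of the multisets $S$ such that:

- **(G1)** $\|\xi\|\le1$ for all $\xi\in S$, and $\sum_{\xi\in S}\|\xi\|^4\le k$.
- **(G2)** $\|\sigma(A)\|^2\le T$ for all $A\subseteq S$ with $|A|\le T$.
- **(G3)** $\xi^\top F_{S\setminus\{\xi\}}\,\xi\le1/\Lambda$ for all $\xi\in S$.

Condition (G2) says that $T$ records add up no faster than orthonormal vectors. Condition (G3) says that little of a record lies in directions where the others have much energy. None of the conditions refers to a basis.

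**Algorithm 2** Basis-free DP Mean Estimator

> **Input:** Data $x_1,\dots,x_n\in\mathbb R^d$, parameters $\epsilon,\delta,u,v$.
> 1. Let $m=\lfloor\epsilon n/100\rfloor$. If $m<k$, **return** $0$.
> 2. Sample $m$ records without replacement. Divide them by $\lambda=(um)^{1/p}k^{1/q}$ to get $X=(\xi_1,\dots,\xi_m)$.
> 3. Run Algorithm 1 on $X$ with the densities (1) and the family $\mathcal G$ to get $y$.
> 4. **return** $\widetilde\mu=24\lambda y/m$.

The analysis rests on two lemmas. Only the second uses the hidden basis.

**Lemma 3.** The family $\mathcal G$ is $T$-overlapping for the densities (1).

**Lemma 4.** If the data are i.i.d. from a distribution in $\mathcal P$, then $\mathbb E\,r(X)=O(k)$.

**Theorem 2.** Algorithm 2 is $(\epsilon,\delta)$-DP. Moreover, for every $\mathcal D\in\mathcal P$ with mean $\mu$, given $n$ i.i.d. samples,
$$\mathbb E\|\widetilde\mu-\mu\|^2=O(\mathcal E^2).$$

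**Remark 2.** A record in (1) may move the mean by a constant fraction of a standard deviation. The Gaussian mechanism allows only a fraction $1/\sqrt L$. Data-dependent Gaussian noise was used by [Brown *et al.*, 2021], who add more noise where the data vary more. We do the opposite, because a shifted Gaussian with *smaller* variance has density bounded by a constant times the unshifted one. This controls the insertion of a record that is nearly orthogonal to the others. Removal is controlled by the random subset in Algorithm 1.

Next we show that the rate is optimal.

**Theorem 3 (Lower Bound for Approximate DP).** For every $(\epsilon,\delta)$-DP estimator $\widetilde\mu$, there is $\mathcal D\in\mathcal P$ with $\mathbb E\|\widetilde\mu-\mu\|=\Omega(\mathcal E)$.

**Theorem 4 (Lower Bound for zCDP).** For every $\rho$-zCDP estimator $\widetilde\mu$, there is $\mathcal D\in\mathcal P$ with
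$$\mathbb E\|\widetilde\mu-\mu\|=\Omega\Big(u^{1/p}\sqrt d\,\min\Big\{1,\frac{d^{1/p}}{n\sqrt\rho}\Big\}^{1/q}\Big).$$

An estimator that commutes with orthogonal maps has the same risk on a distribution and on its rotations. For such estimators, both lower bounds therefore hold already in the model $\mathcal P_I$ of [Tao *et al.*, 2022]. This includes Euclidean clipping followed by spherical noise.

**Remark 3.** In our hard distribution, each nonzero record is a common vector plus one of $N$ orthogonal spikes. A reflection symmetry forces any output correlated with the common vector to be correlated with the spikes, and privacy limits that correlation. The last step is a tracing argument [Dwork *et al.*, 2015], combined with group privacy as in [Steinke and Ullman, 2016]. [Gaucher *et al.*, 2026] also use randomly rotated instances, namely Gaussians on a random subspace. Their penalty disappears once there are enough samples to learn the subspace, and their bound does not grow with $\log(1/\delta)$. Ours persists for all large $n$ and is tight in $\delta$.

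**Remark 4.** The standard conversion from $\rho$-zCDP to $(\epsilon,\delta)$-DP requires $\rho\le\epsilon^2/(4L)$. Theorem 4 then gives the third row of Table 1. It is sometimes assumed that zCDP lower bounds transfer to approximate DP by substituting $\rho\approx\epsilon^2/\log(1/\delta)$, as in Lemma 15 of [Tao *et al.*, 2022]. Theorems 2 and 4 show that this substitution can be wrong by a power of $d$. Our proofs do not use it.

## 6 DP-SCO in Unknown Coordinates

Let $\mathcal L(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w,x)$ and $err_{\mathcal D}(w^{\rm priv})=\mathbb E\,\mathcal L(w^{\rm priv})-\min_{w\in\mathcal W}\mathcal L(w)$.

**Assumption 1.** The set $\mathcal W$ is closed and convex with diameter $\Delta$. For each $w\in\mathcal W$, the gradient $\nabla\ell(w,x)$ has mean $\nabla\mathcal L(w)$ and its distribution belongs to $\mathcal P$. The basis may depend on $w$.

As in the strongly convex algorithm of [Tao *et al.*, 2022], we run projected gradient descent on disjoint batches. Geometrically growing batches avoid logarithmic factors.

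**Algorithm 3** Basis-free DP-SCO

> **Input:** Data, $w_0\in\mathcal W$, parameters $\epsilon,\delta,u,v,\beta,\kappa$, number of steps $M$.
> 1. Form disjoint batches of sizes $\lfloor\pi_tn\rfloor$, where $\pi_t=\frac1{2\kappa}(1-\frac1{2\kappa})^{M-t}$ for $t\in[M]$.
> 2. For $t=1,\dots,M$, apply Algorithm 2 to the gradients of batch $t$ at $w_{t-1}$ to get $\widetilde\nabla_t$. Set $w_t=\mathrm{Proj}_{\mathcal W}(w_{t-1}-\widetilde\nabla_t/\beta)$.
> 3. **return** $w^{\rm priv}=w_M$.

**Theorem 5 (Strongly Convex Case).** Algorithm 3 is $(\epsilon,\delta)$-DP. Under Assumption 1, if $\mathcal L$ is $\alpha$-strongly convex and $\beta$-smooth and $\kappa=\beta/\alpha$, then
$$err_{\mathcal D}(w^{\rm priv})\le O\big(\kappa^{1+2/q}\,\mathcal E^2/\alpha\big)+e^{-M/\kappa}\beta\Delta^2 .$$

The first term does not depend on $M$, so the second can be made negligible.

**Theorem 6 (Lower Bounds).** There is a linear loss on a ball of diameter $\Delta$ such that every $(\epsilon,\delta)$-DP algorithm has $err_{\mathcal D}=\Omega(\Delta\mathcal E)$ for some $\mathcal D$ satisfying Assumption 1. There is also an $\alpha$-strongly convex and $\alpha$-smooth loss on a ball for which the corresponding bound is $\Omega(\min\{\mathcal E,u^{1/p}\}^2/\alpha)$.

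Hence, for bounded condition number and $\mathcal E\le u^{1/p}$, the minimax excess risk is $\Theta(\mathcal E^2/\alpha)$. We leave open a matching upper bound for general convex losses, and whether $\mathcal E$ is attainable in polynomial time.

## A Some Useful Results

By scaling, we take $u=1$ in all proofs.

**Lemma 5 (Standard Facts).**

1. For probability measures $P,Q$ and a function $\phi$, $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$. If $dP/dQ\le e^K$, then $\mathrm{KL}(P\|Q)\le K$.
2. If $s_i$ are independent uniform signs and $\sum_ia_i^2=1$, then $\mathbb E\exp((\sum_is_ia_i)^2/4)\le\sqrt2$.
3. If $Z\in\mathbb R^d$ is a centered Gaussian with covariance at most $I$, then $\mathbb E\exp(\|Z\|^2/4)\le2^{d/2}$.
4. If $f$ is uniform on the unit sphere of $\mathbb R^D$ and $\|w\|\le1$, then $\mathbb E\langle w,f\rangle^2\le1/D$ and $\mathbb Ee^{t\langle w,f\rangle}\le e^{t^2/(2D)}$.

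Algorithm 2 commutes with orthogonal maps, so in its utility analysis we may assume $U=I$. The rescaled records are then i.i.d., and their coordinates satisfy
$$m\,\mathbb E|\xi_{ij}|^p\le\gamma:=k^{-v}.$$
Since $k\ge d^{1/p}$, we have $d\gamma\le k$.

Let $\bar\xi_i=\xi_i\mathbf 1_{\|\xi_i\|\le1}$. Given a threshold $\theta>0$, write $\bar\xi_i=\xi_i^{\rm lo}+\xi_i^{\rm hi}$, where $\xi_i^{\rm lo}$ keeps the coordinates of magnitude at most $\theta$. Put
$$\mathrm{Lo}=\sum_i\|\xi^{\rm lo}_i\|^2,\qquad \mathrm{Hi}=\sum_j\Big(\sum_i|\xi^{\rm hi}_{ij}|\Big)^2 .$$

**Lemma 6 (Truncated Moments).** We have
$$m\,\mathbb P(\|\xi_i\|>1)\le k,\quad m\,\mathbb E\bar\xi_{ij}^2\le\gamma,\quad m\,|\mathbb E(\xi_{ij}-\bar\xi_{ij})|\le1,\quad \mathbb E\,\mathrm{Lo}\le d\gamma\theta^{2-p}.$$
If $\theta=(\gamma/t)^{1/p}$ for some $t>0$, then
$$t\,\mathbb E\,\mathrm{Lo}\le d(t/k)^{2/q},\qquad \mathbb E\,\mathrm{Hi}\le d(t/k)^{2/q}+k.\tag{2}$$

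*Proof.* Since $p\le2$, we have $\|\xi_i\|^p\le\sum_j|\xi_{ij}|^p$, and Markov's inequality gives the first bound. The second follows from $\bar\xi_{ij}^2\le|\xi_{ij}|^p$. By Hölder's inequality, the third quantity is at most $\gamma^{1/p}k^{1/q}=1$. The fourth bound follows from $(\xi_{ij}^{\rm lo})^2\le\theta^{2-p}|\xi_{ij}|^p$.

The sum $\sum_i|\xi_{ij}^{\rm hi}|$ has mean at most $\gamma\theta^{1-p}$ and variance at most $\gamma$. For the stated $\theta$,
$$t\gamma\theta^{2-p}=(\gamma\theta^{1-p})^2=(t/k)^{2/q},$$
which gives (2). □

## B Omitted Proofs in Section 4

**Proof of Theorem 1.** For $S\in\mathcal G$, the definitions give
$$\int H(S,y)\,dy\ge e^T,\qquad H(S,y)\le2e^{2T}g_S(y).\tag{3}$$
For $t\ge1$ and $x\in S$, we may spend one deletion on $x$, so $h_t(S,y)\le h_{t-1}(S\setminus\{x\},y)$. Therefore
$$H(S,y)\le g_S(y)+e^2H(S\setminus\{x\},y).\tag{4}$$

Let $\nu_X$ be the measure with density $\sum_{J:X_J\in\mathcal G}H(X_J,y)$, and let $|\nu_X|$ be its mass. The output has law $\nu_X/|\nu_X|$. Let $X,X'$ differ in entry $i$, and let $Y$ consist of their other $m-1$ entries. Clearly $\nu_Y\le\nu_X$.

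Call $J$ admissible if $X_J\in\mathcal G$. The map $J\mapsto J\setminus\{i\}$ injects the admissible sets containing $i$ into those not containing $i$. By (3), there are at most $e^{-T}|\nu_Y|$ of the latter. Summing (4) gives, for every event $O$,
$$\nu_X(O)\le(1+e^2)\nu_Y(O)+e^{-T}|\nu_Y|\le 9\nu_Y(O)+e^{-T}|\nu_Y|.$$
In particular $|\nu_Y|\le|\nu_X|\le10|\nu_Y|$. The same statements hold for $X'$. Hence
$$\frac{\nu_X(O)}{|\nu_X|}\le9\frac{\nu_Y(O)}{|\nu_Y|}+e^{-T}\le90\frac{\nu_{X'}(O)}{|\nu_{X'}|}+e^{-T}.$$

Finally, there are at least $2^{m-r(X)}$ admissible sets, so $|\nu_X|\ge2^{m-r(X)}e^T$. The density bound follows from the second inequality in (3). □

## C Omitted Proofs in Section 5

### C.1 Proof of Upper Bounds

**Proof of Lemma 3.** Conditions (G1)–(G3) survive deletions, the last because $F_S$ is monotone in $S$.

Fix $S\in\mathcal G$, and put $R=R_S$ and $P=I+cF_S$. Write $y=c\,\sigma(S)+Z$, so that $Z\sim\mathcal N(0,P^{-1})$ under $g_S$. By Jensen's inequality, it suffices to show that
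$$\mathbb E\max_{A\subseteq S,\,|A|\le T}\log\frac{g_S(y)}{g_{S\setminus A}(y)}\le T.\tag{5}$$

Fix $A$, and let $a=\sigma(A)$, $D=R_{S\setminus A}-R$ and $P'=P-cD=I+cF_{S\setminus A}$. The matrix $D=R_{S\setminus A}\Sigma_AR$ has rank at most $T$, and $0\preceq D\preceq I$. Thus
$$\log(\det P/\det P')\le c\operatorname{tr}(P'^{-1}D)\le cT.$$
The matrix $B=R^{1/2}\Sigma_AR^{1/2}$ satisfies $0\preceq B\prec I$, and $R_{S\setminus A}=R^{1/2}(I-B)^{-1}R^{1/2}$. Since $(I-B)^{-1}\succeq I+B$, we get $D\succeq R\Sigma_AR$. That is,
$$Z^\top DZ\ge\sum_{\xi\in A}\langle Z,R\xi\rangle^2.\tag{6}$$

Expanding the two Gaussian densities and using $\|a\|^2\le T$ from (G2),
$$\begin{aligned}
\frac1c\log\frac{g_S(y)}{g_{S\setminus A}(y)}
&=\frac1{2c}\log\frac{\det P}{\det P'}+\frac c2a^\top P'a+\langle Z,Pa\rangle-c\langle Z,Da\rangle-\frac12Z^\top DZ\\
&\le\Big(\frac12+\frac{c(1+c)}2+c^2\Big)T+\langle Z,Pa\rangle-\frac14Z^\top DZ .
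\end{aligned}$$
Here we used $-c\langle Z,Da\rangle-\frac14Z^\top DZ\le c^2a^\top Da$.

Since $P=R+(1+c)R\Sigma_S$, each $\xi\in S$ satisfies
$$P\xi=\big(1+(1+c)\|\xi\|^2\big)R\xi+(1+c)\zeta_\xi,\qquad \zeta_\xi:=R\,\Sigma_{S\setminus\{\xi\}}\,\xi .$$
The coefficient of $R\xi$ lies in $[1,2+c]$. Apply (6) and the inequality $bt-t^2/4\le b^2$ to each $\xi\in A$. For $c=1/12$ we have $\frac12+\frac{c(1+c)}2+c^2+(2+c)^2<5$, so
$$\frac1c\log\frac{g_S(y)}{g_{S\setminus A}(y)}\le5T+(1+c)\sum_{\xi\in A}\langle Z,\zeta_\xi\rangle.\tag{7}$$

The vectors $\zeta_\xi$ do not depend on $A$. The identity $R=(I-R\xi\xi^\top)R_{S\setminus\{\xi\}}$ gives $\zeta_\xi=(I-R\xi\xi^\top)F_{S\setminus\{\xi\}}\xi$. Let $\omega_\xi=\Lambda\,\xi^\top F_{S\setminus\{\xi\}}\xi$. By (G3), $\omega_\xi\le\min\{1,\Lambda\|\xi\|^2\}$. Since $\|I-R\xi\xi^\top\|_{\rm op}\le2$ and $F_{S\setminus\{\xi\}}^2\preceq F_{S\setminus\{\xi\}}$, the Gaussian variable $\langle Z,\zeta_\xi\rangle$ has variance at most $4\omega_\xi/\Lambda$. It vanishes if $\omega_\xi=0$. Otherwise, integrating its tail gives
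$$\mathbb E(\langle Z,\zeta_\xi\rangle-4)_+\le\frac{\omega_\xi}\Lambda e^{-2\Lambda/\omega_\xi}\le\frac{\omega_\xi^2}\Lambda e^{-2\Lambda}\le\Lambda e^{-2\Lambda}\|\xi\|^4,$$
where the middle step uses $e^{1-1/\omega}\le\omega$. By (G1) and $k\le d\le e^\Lambda$, these terms sum to at most $1$. Consequently
$$\mathbb E\max_{|A|\le T}\sum_{\xi\in A}\langle Z,\zeta_\xi\rangle\le4T+1\le5T.$$
By (7), the left side of (5) is at most $c(10+5c)T<T$. □

**Proof of Lemma 4.** We enforce the three conditions in turn.

*(G1).* Delete all records of norm greater than $1$. By Lemma 6, their expected number is at most $k$. Let $W=\sum_i\|\bar\xi_i\|^2$. This is a sum of independent variables in $[0,1]$ with mean at most $k$, so $\mathbb EW^2\le k^2+k$. Delete every record with $W\|\bar\xi_i\|^2>k$. There are at most $W^2/k$ of these, hence at most $2k$ in expectation. The remaining records satisfy $\sum\|\xi_i\|^4\le k$.

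*(G2).* While some set of remaining records violates (G2), delete that set. The deleted sets $A_1,A_2,\dots$ are disjoint and satisfy $|A_l|\le T<\|\sigma(A_l)\|^2$. Split at $\theta=(\gamma/T)^{1/p}$. Cauchy–Schwarz for the low parts and disjointness for the high parts give
$$\sum_l|A_l|\le\sum_l\|\sigma(A_l)\|^2\le2T\cdot\mathrm{Lo}+2\,\mathrm{Hi}.$$
The second term in the definition of $k$ ensures $d(T/k)^{2/q}\le k$. By (2), at most $6k$ records are deleted in expectation.

*(G3).* Let $\Sigma_{-i}$ and $F_{-i}$ be the matrices of the multiset $\{\bar\xi_l:l\ne i\}$, and let $\chi_i=\bar\xi_i^\top F_{-i}\bar\xi_i$. Delete every record with $\chi_i>1/\Lambda$. By monotonicity the rest satisfy (G3). The expected number deleted is at most $\Lambda\sum_i\mathbb E\chi_i$.

If $v=1$, then $k^2\ge dT$, so $\sum_i\mathbb E\chi_i\le d\gamma=d/k\le k/\Lambda$.

If $v<1$, split at $\theta=\gamma^{1/4}$. The vector $\xi_i^{\rm hi}$ has at most $\theta^{-2}$ nonzero coordinates. Using $F_{-i}\preceq I$, $F_{-i}\preceq\Sigma_{-i}$ and Cauchy–Schwarz on those coordinates,
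$$\chi_i\le2\|\xi_i^{\rm lo}\|^2+2\sum_{l\ne i}\langle\xi_i^{\rm hi},\bar\xi_l\rangle^2\le2\|\xi_i^{\rm lo}\|^2+2\theta^{-2}\sum_{l\ne i}\sum_j\bar\xi_{ij}^2\,\bar\xi_{lj}^2 .$$
Independence, Lemma 6 and $\gamma\le d^{-v/2}$ now give
$$\sum_i\mathbb E\chi_i\le2d\gamma\big(\gamma^{(1-v)/4}+\gamma^{1/2}\big)\le4k\,d^{-v(1-v)/8}=O(k/\Lambda).\qquad\square$$

**Proof of Theorem 2.** By Theorem 1 and Lemmas 2 and 3, the privacy parameters are at most $\log(1+89m/n)\le\epsilon$ and $(m/n)e^{-T}\le\delta$.

If $m<k$, then $k/(n\epsilon)\ge1/200$, and the error is $\|\mu\|\le\sqrt d=O(\mathcal E)$. Otherwise $m\ge\epsilon n/200$. Write $y=c\,\sigma(X_J)+Z$ and $s_i=2\cdot\mathbf 1_{i\in J}-1$. By (G1), $\xi_i=\bar\xi_i$ for $i\in J$. Split at $\theta=(\gamma/k)^{1/p}$ to get
$$\frac m\lambda(\widetilde\mu-\mu)=\sum_i(\bar\xi_i-\mathbb E\xi_i)+\sum_is_i\xi_i^{\rm hi}+\sum_is_i\xi_i^{\rm lo}+24Z .$$
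Since $\lambda/m=(k/m)^{1/q}$, it suffices to show that each of the four terms has second moment $O(d)$.

By Lemma 6, the first has squared bias at most $d$ and variance at most $k$. The second has squared norm at most $\mathrm{Hi}$, whose expectation is at most $d+k$ by (2).

For the other two, condition on $X$ and let $K=r(X)+T+1$. By Theorem 1, the law of $(s,Z)$ has density at most $e^K$ with respect to a reference law. Under that law the signs are independent and uniform and, given the signs, $Z$ is a centered Gaussian with covariance at most $I$. Lemma 5, applied to $Z$ and to each coordinate of the third term, gives
$$\mathbb E[\|Z\|^2\mid X]\le4K+2d,\qquad \mathbb E\Big[\Big\|\sum_is_i\xi_i^{\rm lo}\Big\|^2\,\Big|\,X\Big]\le4(K+1)\,\mathrm{Lo}.$$
Lemma 4 gives $\mathbb EK=O(k)=O(d)$, which handles $Z$.

Let $X_{-i}$ omit record $i$. Then $r(X_{-i})\le r(X)\le r(X_{-i})+1$, and $X_{-i}$ is independent of $\xi_i$. Hence
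$$\mathbb E[(K+1)\,\mathrm{Lo}]\le(\mathbb EK+2)\,\mathbb E\,\mathrm{Lo}\le O(k)\cdot d/k=O(d).\qquad\square$$

### C.2 Proof of Lower Bounds

**Lemma 7.** There is an absolute constant $c_0>0$ with the following property. Let $\mathcal A$ take $n$ records and output a point of the unit ball, and let $0<\eta\le1$. Suppose that either

- $\mathcal A$ is $(\epsilon,\delta)$-DP and $n\eta\epsilon\le c_0k(d,L)$, or
- $\mathcal A$ is $\rho$-zCDP and $n\eta\sqrt\rho\le c_0d^{1/p}$.

Then some finitely supported $\mathcal D\in\mathcal P$, with mean $\mu$, satisfies
$$\eta^{1/q}\sqrt{d/2}\le\|\mu\|\le\eta^{1/q}\sqrt d,\qquad \mathbb E_{X\sim\mathcal D^n}\langle\mathcal A(X),\mu\rangle\le\|\mu\|/2 .$$

*Proof.* Fix an integer $1\le N\le d/2$ and let $b=\lfloor d/(2N)\rfloor\ge d/(4N)$. Partition $[d]$ into blocks $B_1,\dots,B_N$ of size $b$ and a block $B_0$ of size at least $d/2$. The vectors $f_j=\mathbf 1_{B_j}/\sqrt{|B_j|}$ are orthonormal. For $j\in[N]$, set
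$$a_j=\mathbf 1_{B_0}+N^{1/p}\mathbf 1_{B_j}=\theta_0f_0+\theta_1f_j,\qquad\theta_0=\sqrt{|B_0|},\quad\theta_1=N^{1/p}\sqrt b .$$
Let $\mathcal D_0$ put mass $\eta/N$ on each $\eta^{-1/p}a_j$ and the remaining mass on $0$. Each coordinate has $p$-th moment $1$. The mean is
$$\mu_0=\eta^{1/q}\Big(\theta_0f_0+\frac{\theta_1}N\sum_{j\ge1}f_j\Big).$$
It has the stated norm because $d/2\le\theta_0^2+\theta_1^2/N\le d$.

Draw $X_0\sim\mathcal D_0^n$ and an independent Haar orthogonal matrix $U$. Put $X=UX_0$ and $\psi_j=\mathbb E\langle\mathcal A(X),Uf_j\rangle$. It suffices to prove the last inequality of the lemma on average over $U$.

*Reflection.* The vector $z=f_0/\theta_0-\sum_{j\ge1}f_j/\theta_1$ is orthogonal to every $a_j$. Multiplying $U$ on the right by the reflection along $z$ preserves the law of $U$, fixes $X$ and negates $Uz$. Hence $\mathbb E\langle\mathcal A(X),Uz\rangle=0$, that is, $\psi_0=(\theta_0/\theta_1)\sum_{j\ge1}\psi_j$. It follows that
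$$\frac{\mathbb E\langle\mathcal A(X),U\mu_0\rangle}{\|\mu_0\|}=\frac{\sqrt{\theta_0^2+\theta_1^2/N}}{\theta_1}\sum_{j\ge1}\psi_j .$$
The prefactor is at most $2N^{1/2-1/p}$. It is therefore enough to choose $N$ so that
$$\psi_j\le\tfrac14N^{-1/2-1/q}\quad\text{for all }j\in[N].\tag{8}$$

*Removing one spike.* Fix $j\in[N]$ and condition on $X_0$. Let $n_j$ be the number of copies of the $j$-th atom, and let $X'$ be $X$ with these copies replaced by $0$. Define
$$V=\langle\mathcal A(X),Uf_j\rangle,\qquad V'=\langle\mathcal A(X'),Uf_j\rangle .$$
Both lie in $[-1,1]$. The dataset $X'$ is determined by the vectors $Uf_l$ with $l\ne j$. Given those vectors, $Uf_j$ is uniform on the unit sphere of a subspace of dimension $d-N\ge d/2$. Thus $V'$ is symmetric, and Lemma 5 gives
$$\mathbb E|V'|\le\sqrt{2/d},\qquad\mathbb Ee^{tV'}\le e^{t^2/d},\qquad\mathbb P(V'>t)\le e^{-dt^2/4}\quad(t>0).$$

Suppose $\mathcal A$ is $(\epsilon,\delta)$-DP, and let $G=e^{\epsilon n_j}$. Lemma 1, averaged over $U$, gives
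$$\mathbb P(V\in O)\le G\,\mathbb P(V'\in O)+(G-1)e^{-L},\tag{9}$$
and the same with $V,V'$ exchanged. Since $n_j$ is binomial and $\epsilon\le1$, averaging over $X_0$ gives $\mathbb EG\le\exp(2n\eta\epsilon/N)$.

*Many spikes.* Suppose $n\eta\epsilon\le d^{1/p}/64$, and take $N=\lfloor d/2\rfloor\ge d/3$. Integrating (9) over tails,
$$\mathbb EV_+\le G\,\mathbb EV'_++(G-1)e^{-L},\qquad\mathbb EV_-\ge G^{-1}\mathbb EV'_--(G-1)e^{-L}.$$
By the symmetry of $V'$ and $e^{-L}\le1/(ed)$,
$$\mathbb EV\le(G-1)\big(\mathbb E|V'|+2e^{-L}\big)\le2(G-1)/\sqrt d.$$
Now average over $X_0$. Since $2n\eta\epsilon/N\le1$, we have $\mathbb EG-1\le4n\eta\epsilon/N$, so
$$\psi_j\le\frac{8n\eta\epsilon}{N\sqrt d}\le\frac{d^{1/2-1/q}}{8N}\le\frac14N^{-1/2-1/q}.\tag{10}$$

*Few spikes.* Suppose $d\ge256L$. Take $N=\lfloor(d/(256L))^{q/(q+2)}\rfloor$, and suppose $n\eta\epsilon\le NL/4$. Then $\mathbb EG\le e^{L/2}$. Use $\mathbb EV\le t+\mathbb P(V>t)$ and (9) with $t=2\sqrt{L/d}$. Averaging over $X_0$,
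$$\psi_j\le2\sqrt{L/d}+2e^{-L/2}\le4\sqrt{L/d}\le\tfrac14N^{-1/2-1/q}.$$

Since $NL/4\ge d^{\frac q{q+2}}L^{\frac2{q+2}}/2048$, the two choices of $N$ cover the required range of $\eta$ when $d\ge256L$. If $\log(ed)\le d/256<L$, replace $L$ by $d/256$. This only weakens the privacy requirement, and it changes $k(d,L)$ by a factor of at most $16$. If $d/256<\log(ed)$, then $k(d,L)\le d$ is bounded by an absolute constant, and the first choice of $N$ suffices.

*Concentrated privacy.* If $\mathcal A$ is $\rho$-zCDP, then given $X_0$, Lemma 1 and convexity of KL give $\mathrm{KL}(V\|V')\le\rho n_j^2$. By Lemma 5, $t\,\mathbb EV\le\rho n_j^2+t^2/d$ for all $t>0$. Hence $\mathbb EV\le2n_j\sqrt{\rho/d}$ and $\psi_j\le2n\eta\sqrt\rho/(N\sqrt d)$. With $N=\lfloor d/2\rfloor$, (8) follows as in (10). □

**Proof of Theorems 3 and 4.** Apply Lemma 7, with the largest admissible $\eta$, to $\mathcal A=\widetilde\mu/\|\widetilde\mu\|$, where $0/0=0$. We have
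$$\langle\mathcal A,\mu\rangle\ge\|\widetilde\mu\|-\|\widetilde\mu-\mu\|\ge\|\mu\|-2\|\widetilde\mu-\mu\|.$$
Therefore
$$\mathbb E\|\widetilde\mu-\mu\|\ge\|\mu\|/4\ge\eta^{1/q}\sqrt{d/32}.\tag{11}$$
Substituting $\eta$ gives both theorems. □

## D Omitted Proofs in Section 6

**Proof of Theorem 5.** Each record is used in at most one call to Algorithm 2, so Algorithm 3 is $(\epsilon,\delta)$-DP.

Let $w^*$ minimize $\mathcal L$ on $\mathcal W$. Put $\Phi_t=\mathcal L(w_t)-\mathcal L(w^*)$, $D_t=\|w_t-w^*\|^2$ and $e_t=\widetilde\nabla_t-\nabla\mathcal L(w_{t-1})$. Smoothness and strong convexity give
$$\Phi_t\le\langle\nabla\mathcal L(w_{t-1}),w_t-w^*\rangle+\tfrac\beta2\|w_t-w_{t-1}\|^2-\tfrac\alpha2D_{t-1}.$$
The optimality condition for the projection gives
$$\langle\widetilde\nabla_t,w_t-w^*\rangle\le\tfrac\beta2\big(D_{t-1}-D_t-\|w_t-w_{t-1}\|^2\big).$$
Also $-\langle e_t,w_t-w^*\rangle\le\|e_t\|^2/\alpha+\alpha D_t/4\le\|e_t\|^2/\alpha+\Phi_t/2$. Combining these,
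$$\Phi_t+\beta D_t\le(1-1/\kappa)\beta D_{t-1}+2\|e_t\|^2/\alpha .$$

Batch $t$ is independent of $w_{t-1}$, so Theorem 2 gives $\mathbb E\|e_t\|^2=O(\pi_t^{-2/q}\mathcal E^2)$. This also holds for an empty batch, where the estimate is $0$. Since $2/q\le1$ and $1-\frac1\kappa\le(1-\frac1{2\kappa})^2$,
$$\sum_{t=1}^M(1-1/\kappa)^{M-t}\pi_t^{-2/q}\le(2\kappa)^{1+2/q}.$$
Unrolling the recursion proves the theorem. □

**Proof of Theorem 6.** Take $\ell(w,x)=-\langle w,x\rangle$ on the centered ball of radius $\Delta/2$. Lemma 7, applied to $2w^{\rm priv}/\Delta$ with the largest admissible $\eta$, gives excess risk at least $\Delta\|\mu\|/4=\Omega(\Delta\mathcal E)$.

For the second claim, take $\ell(w,x)=\frac\alpha2\|w-\frac x{2\alpha}\|^2$ on the centered ball of radius $1/(2\alpha)$. Its gradient is $\alpha w-x/2$. By Minkowski's inequality, Assumption 1 holds for every finitely supported $\mathcal D\in\mathcal P$. Apply (11) to the estimator $2\alpha w^{\rm priv}$ with $\eta=\min\{d^{-q/2},\,c_0k(d,L)/(n\epsilon)\}$. Then $\|\mu\|\le1$, so $\mu/(2\alpha)$ is feasible and minimizes $\mathcal L$. Hence
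$$err_{\mathcal D}(w^{\rm priv})=\frac{\mathbb E\|2\alpha w^{\rm priv}-\mu\|^2}{8\alpha}\ge\frac{d\,\eta^{2/q}}{256\alpha}=\Omega\Big(\frac{\min\{1,\mathcal E\}^2}\alpha\Big).\qquad\square$$
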